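# A KAM theorem for most frequencies in every Sobolev reproducing kernel Hilbert space, with application to learning vector fields on tori

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a vector field learned from quasi-periodic dynamics on a torus of dimension $d\ge2$ is itself quasi-periodic. Classical KAM theory needs the error to be small together with $d$ derivatives, which many kernel estimators cannot provide. We prove that smallness in $H^s$ suffices for every $s>d/2$, once a set of frequencies of small measure is discarded. This is exactly the range in which $H^s$ has a reproducing kernel. The perturbed field need not be Lipschitz, yet its solutions are unique and $C^1$-conjugate to a linear flow. The exponent $d/2$ cannot be lowered, even in Hölder norms. We apply the theorem to geometrically constrained kernel ridge regression, assuming exact tangent spaces, exact time integration, and dense sample points that do not depend on the frequency. With noise-free labels, every Matérn kernel eventually gives, for most frequencies, forecasts that are accurate for all time up to a linear phase drift. For Gaussian process posterior draws with noisy labels, the corresponding statement holds in probability if and only if the Matérn smoothness exceeds $d/2$.

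## 1 Introduction

In this paper, we study the long-term behavior of ODEs learned on a manifold. Huang et al. (2025) estimate such ODEs by geometrically constrained multivariate kernel ridge regression (GMKRR). Their test problems are periodic or quasi-periodic. For a cavity flow on a two-dimensional torus, their long forecasts keep the correct amplitudes and drift in phase. Their error bound does not explain this behavior, because it grows exponentially with the prediction time. It also assumes a Lipschitz estimator.

One would like to know whether the phase is the only error that grows. A small error in the vector field does not guarantee this, since small perturbations of a quasi-periodic flow can lock its frequencies or create strange attractors (Newhouse et al., 1978). Kolmogorov–Arnold–Moser (KAM) theory rules out these outcomes for most frequencies, but it asks for about $d$ derivatives of the error. A Matérn kernel of smoothness $\nu$ controls only $\nu+d/2$ derivatives in $L^2$, and $\nu$ may be arbitrarily small.

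**Contribution.** We show that, for most frequencies, KAM theory for vector fields on tori needs only half of the classical number of derivatives. Smallness in any Sobolev space that embeds in the continuous functions is enough (Theorem 2.1). No Hamiltonian structure, preserved volume, or Lipschitz bound is assumed. Conversely, a Gaussian vector field whose Cameron–Martin space contains $H^d$ is almost surely not $C^1$-conjugate to a linear flow, so the exponent is optimal (Theorem 2.2). For GMKRR with exact geometry, these results give an all-time guarantee at most frequencies and a sharp smoothness threshold for posterior sampling (Theorem 3.1).

**Paper organization.** Section 2 states the linearization theorem and its converse. Section 3 applies them to kernel estimators. Section 4 discusses earlier work, and Section 5 lists what remains open. Two appendices contain the auxiliary estimates and the proofs.

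## 2 Linearization in Sobolev spaces

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and consider
$$\dot\theta=\omega+u_\omega(\theta),\qquad\theta\in\mathbb T^d. \tag{1}$$
In the application, $\omega$ is the true frequency vector and $u_\omega$ is the estimation error. We identify maps of the torus with their lifts.

**Definition 2.1.** *A continuous vector field $X$ on $\mathbb T^d$ is* linearizable *if $Dh\,X=\tilde\omega$ for a $C^1$ diffeomorphism $h$ of $\mathbb T^d$ and a constant vector $\tilde\omega$. It is* $\gamma$-linearizable *if, in addition, $h-\mathrm{id}$ is periodic, $\|Dh-I\|_\infty\le\gamma$, and the components of $\tilde\omega$ are rationally independent.*

Every solution of a linearizable field satisfies $h(\theta(t))=h(\theta(0))+t\tilde\omega$, so solutions are unique. If the field is $\gamma$-linearizable with $\gamma\le1/2$, then
$$\sup_{t\in\mathbb R}|\theta(t)-\theta(0)-t\tilde\omega|\le C\gamma . \tag{2}$$
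Moreover, the derivative of the flow stays within $C\gamma$ of the identity for all time, and every orbit equidistributes with density $\det Dh=1+O(\gamma)$.

### 2.1 A motivating example

Take $u(\theta)=a\sin(2\pi k\cdot\theta)\,k/|k|$ with $a>0$ and $k\in\mathbb Z^d\setminus\{0\}$. The angle $k\cdot\theta$ locks when $|k\cdot\omega|\le a|k|$. For a *fixed frequency*, Dirichlet's theorem gives arbitrarily large $k$ for which this happens with $a$ of order $|k|^{-d}$. Such a perturbation is small in $C^r$ for every $r<d$.

For a *fixed perturbation*, however, each Fourier mode locks only a slab of frequencies, of width comparable to its amplitude. The total width $\sum_k|\hat u(k)|$ is controlled by $\|u\|_{H^s}$ precisely when $s>d/2$. This count is only a heuristic, since it ignores the interaction of the modes. The next two theorems show that it predicts the correct exponent.

### 2.2 Linearization theory

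**Theorem 2.1.** *Let $d\ge2$ and $s>d/2$. Let $U\subset\mathbb R^d$ be open and $\Omega\subset U\setminus\{0\}$ compact. There exist $\varepsilon_0,C>0$ with the following property. Suppose that $\omega\mapsto u_\omega$ is a $C^d$ map from $U$ to $H^s(\mathbb T^d;\mathbb R^d)$ whose derivatives of orders $0,\dots,d$ are bounded by $\varepsilon\le\varepsilon_0$. Set $\gamma=\varepsilon^{1/(s+2)}$. Then, for all $\omega\in\Omega$ outside a set of measure at most $C\gamma$, the field (1) is $C\gamma$-linearizable, and*
$$|\tilde\omega-\omega|\le2\|u_\omega\|_{L^1}.$$

See Appendix B.1 for the proof. The theorem includes the basic case of a single perturbation $u$ with $\|u\|_{H^s}\le\varepsilon$.

The proof solves no small-divisor equation. Its main estimate says that, on average over $\omega$, the distortions created in disjoint time intervals are almost orthogonal. Over short times this gains nearly half a derivative, which makes the flow $C^1$. Over a long time $T$ it limits the growth of Sobolev norms to about $\sqrt T$, which is slow enough to construct $h$ by averaging.

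### 2.3 Optimality of the exponent

**Theorem 2.2.** *Let $d\ge2$, and let $X$ be a Gaussian random element of $C^0(\mathbb T^d;\mathbb R^d)$, with any mean, whose Cameron–Martin space contains $H^d$. Then $X$ is almost surely not linearizable.*

*Consequently, for every $0<r<d/2$ there are fields $u$, arbitrarily small in $C^r$, such that $\omega+u$ is linearizable only for a Lebesgue null set of $\omega$.*

See Appendix B.2 for the proof. In particular, Theorem 2.1 is false for every $s<d/2$.

## 3 Long-term prediction with geometrically constrained kernels

Let $M=K(\mathbb T^d)\subset\mathbb R^n$ be a smoothly embedded torus, $d\ge2$. The true vector field is $\mathbf f_\omega(K(\theta))=DK(\theta)\omega$, with $\omega$ in a compact set $\Omega\subset\mathbb R^d\setminus\{0\}$. We apply Definition 2.1 to tangent fields on $M$ through the coordinates $\theta$. The estimator does not use these coordinates.

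Let $P(\mathbf x)$ be the orthogonal projection onto $T_{\mathbf x}M$, and let $\rho$ be a Matérn kernel on $\mathbb R^n$ of smoothness $\nu>0$. The GMKRR kernel with exact tangent spaces is
$$k(\mathbf x,\mathbf x')=\rho(\mathbf x,\mathbf x')P(\mathbf x)P(\mathbf x').$$
Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). For fixed $\sigma>0$, the estimator is
$$\hat{\mathbf f}_N=\arg\min_{\mathbf f\in\mathcal H}\ \sum_{i=1}^N|\mathbf y_i-\mathbf f(\mathbf x_i)|^2+\sigma^2\|\mathbf f\|_{\mathcal H}^2 .$$
It is also the posterior mean for the centered Gaussian prior with covariance $k$ and noise variance $\sigma^2$.

**Theorem 3.1.** *Let $(\mathbf x_i)$ be a dense sequence in $M$ that does not depend on $\omega$.*

1. *Let $\mathbf y_i=\mathbf f_\omega(\mathbf x_i)$. For every $\nu>0$ there are $\gamma_N\to0$ such that $\hat{\mathbf f}_N$ is $\gamma_N$-linearizable, with $|\tilde\omega-\omega|\le\gamma_N$, for all $\omega\in\Omega$ outside a set of measure at most $\gamma_N$.*
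2. *Let the labels carry independent $N(0,\sigma^2I)$ noise, and let $\nu>d/2$. For some $\gamma_N\to0$, the probability that $\hat{\mathbf f}_N$ fails to be $\gamma_N$-linearizable with $|\tilde\omega-\omega|\le\gamma_N$ tends to zero in $L^1(\Omega)$. The same holds for a posterior draw.*
3. *If $\nu\le d/2$, then for every finite data set a posterior draw is almost surely not linearizable.*

See Appendix B.3 for the proof. Independent samples from the invariant measure, as in the error analysis of Huang et al. (2025), almost surely form an admissible sequence.

In the first two cases, (2) says that the exact solution of the learned ODE stays forever within $O(\gamma_N)$ of the true waveform $K(\theta(0)+t\tilde\omega)$, run at a slightly wrong frequency. On a two-dimensional torus, the Matérn $1/2$ kernel is therefore adequate for noise-free regression, but its posterior draws are almost never linearizable. The Matérn $3/2$ and $5/2$ kernels are covered for both purposes.

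## 4 Related work

Linearization of perturbed torus flows goes back to Arnold (1961) and, in finite smoothness, to Moser (1966). Later work on the required regularity falls into two classes.

The first class prescribes a Diophantine frequency. The closest results are those of Pöschel (2021), who uses an $L^2$-based norm of order $d$, and Paulusch (2026), who uses $C^d$ with a Dini condition. Herman's counterexamples, recalled by Pöschel, show that order $d$ cannot be lowered for that problem. Alazard & Shao (2023) give a paradifferential approach to KAM theory. The preprint arXiv:2612.21825 treats merely continuous perturbations with a special lacunary Fourier support. Theorem 2.1 puts no condition on the support and does not prescribe the frequency.

The second class concerns the measure of the quasi-periodic set. Examples are Herman (1977) for $C^3$ circle diffeomorphisms and Bounemoura (2018) for Hamiltonians. These works assume enough smoothness for the corresponding fixed-frequency theorem. Triestino (2014) asks whether certain rough random circle diffeomorphisms have irrational rotation number with positive probability, a question related in spirit to Theorem 2.2.

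Several ideas in our proofs are borrowed. The linear form of the half-derivative gain is velocity averaging (Golse et al., 1988). Regularization of ODEs by averaging along a path appears in Catellier & Gubinelli (2016). Constructing a conjugacy from averages of iterates follows Herman (1979). Lemma A.1 is an elementary version of tame composition and paracomposition estimates (Moser, 1966; Alinhac, 1986). Projected kernels for Gaussian vector fields appear in Hutchinson et al. (2021).

## 5 Conclusions

For most frequencies, quasi-periodic motion on $\mathbb T^d$ survives errors that are small in any Sobolev RKHS, and the exponent $d/2$ is optimal. We do not settle the endpoint $H^{d/2}$, and Theorem 2.2 does not exclude conjugacies that are only continuous. Theorem 3.1 does not cover estimated tangent spaces, time discretization, or sample points taken from one trajectory, since those points depend on $\omega$.

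## A Auxiliary estimates

In this appendix we collect four lemmas. In the first two, functions are smooth on $\mathbb T^m$ and may be vector- or matrix-valued. Suprema of matrices use the operator norm, and $\operatorname{osc}$ denotes the diameter of the range.

Fix a smooth even $\chi$ with $\chi(\xi)=1$ for $|\xi|\le1$ and $\chi(\xi)=0$ for $|\xi|\ge2$. Let $S_\lambda$ be the Fourier multiplier $\chi(k/\lambda)$, which is the mean when $\lambda\le1/2$. Put $\Delta_\lambda=S_\lambda-S_{\lambda/2}$. Sums over frequencies run over $1,2,4,\dots$. Fix $0<b<r$ with $r$ an integer, and define
$$[u]_\lambda=\sum_\mu\min\{(\mu/\lambda)^b,(\mu/\lambda)^r\}\,\|\Delta_\mu u\|_2 .$$

**Lemma A.1.** *Let $\varphi=\mathrm{id}+F$ with $F$ periodic, $Q=DF$, and $\|Q\|_\infty\le\eta$, where $\eta$ is sufficiently small. Then*

(a) $[uv]_\lambda\lesssim\|u\|_\infty[v]_\lambda+\|v\|_\infty[u]_\lambda$;

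(b) $[u\circ\varphi]_\lambda\lesssim[u]_\lambda+\|u\|_\infty[Q]_\lambda$;

(c) *if $\|u\|_\infty\le\eta$, then* $\|\Delta_\lambda(u\circ\varphi)-(\Delta_\lambda u)\circ\varphi\|_2\lesssim\eta^{1/(r+1)}([u]_\lambda+[Q]_\lambda)$.

*Proof.* Suppose that $\|\Delta_\lambda z\|_2\lesssim\sum_\mu\min\{1,(\mu/\lambda)^{r+1}\}a_\mu$ for every $\lambda$. Summing geometric series gives
$$[z]_\lambda\lesssim\sum_\mu\min\{(\mu/\lambda)^b,(\mu/\lambda)^r\}a_\mu. \tag{3}$$
Since $\Delta_\lambda(S_{\lambda/8}u\cdot S_{\lambda/8}v)=0$, part (a) follows from (3).

Let $\lambda_0\le\lambda$ be a power of two, possibly less than one. Put $u_0=S_{\lambda_0}u$, $Q_0=S_{\lambda_0}Q$ and $\varphi_0=\mathrm{id}+S_{\lambda_0}F$. Bernstein's inequality gives
$$\|u_0\circ\varphi-u_0\circ\varphi_0\|_2\lesssim\lambda_0\|u\|_\infty\|F-S_{\lambda_0}F\|_2\lesssim\|u\|_\infty\sum_{\mu>\lambda_0}\|\Delta_\mu Q\|_2 .$$
Let $p=r+1$. Up to bounded factors, each term of $D^p(u_0\circ\varphi_0)$ is $(D^ju_0)\circ\varphi_0\prod_lD^{j_l}Q_0$, with $j+\sum j_l=p$. Hölder's inequality and the Gagliardo–Nirenberg inequality $\|D^jz\|_{2p/j}\lesssim\|z\|_\infty^{1-j/p}\|D^pz\|_2^{j/p}$ bound its $L^2$ norm by $C(\|D^pu_0\|_2+\|u\|_\infty\|D^pQ_0\|_2)$. Hence
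$$\|\Delta_\lambda(u_0\circ\varphi)\|_2\lesssim\|u\|_\infty\sum_{\mu>\lambda_0}\|\Delta_\mu Q\|_2+\sum_{\mu\le\lambda_0}\Big(\frac\mu\lambda\Big)^{r+1}\big(\|\Delta_\mu u\|_2+\|u\|_\infty\|\Delta_\mu Q\|_2\big). \tag{4}$$
Take $\lambda_0=\lambda$ and use $\|(u-u_0)\circ\varphi\|_2\lesssim\|u-u_0\|_2$. Then (3) gives (b).

For (c), take $\lambda_0=\lambda/\Lambda$, where $\Lambda\ge4$ is a power of two comparable to $\eta^{-1/(r+1)}$. Put $z=u-u_0$. Then $\Delta_\lambda z=\Delta_\lambda u$ and $\|z\|_2\le\Lambda^r[u]_\lambda$. If $\kappa_\lambda$ is the kernel of $\Delta_\lambda$ on $\mathbb R^m$, then
$$\Delta_\lambda(z\circ\varphi)(x)-(\Delta_\lambda z)(\varphi x)=\int_{\mathbb R^m}\big[\kappa_\lambda(x-y)-\kappa_\lambda(\varphi x-\varphi y)\det D\varphi(y)\big]z(\varphi y)\,dy .$$
The bracket is $O(\eta\lambda^m(1+\lambda|x-y|)^{-m-1})$, so this expression has $L^2$ norm $O(\eta\|z\|_2)$. Adding (4) gives the bound $C(\eta\Lambda^r+\Lambda^{-1})([u]_\lambda+[Q]_\lambda)$. ∎

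**Lemma A.2.** *Let $q>m/2$. For every $u$ and $R>0$ there is a closed ball of radius $R$ on which*
$$\operatorname{osc}u\le\tfrac14\|u\|_\infty+CR^q\sum_\mu\mu^q\|\Delta_\mu u\|_2 .$$

*Proof.* Choose a power of two $\lambda_0$ with $\lambda_0R$ comparable to a small constant. By Bernstein's inequality, $S_{\lambda_0}u$ oscillates by at most $\|u\|_\infty/4$ on every ball of radius $R$.

For $\mu>\lambda_0$, the identity $\Delta_\mu u=S_{2\mu}\Delta_\mu u$ and Cauchy–Schwarz bound $|\Delta_\mu u|^2$ by its convolution with $C\mu^m(1+\mu|x|)^{-m-1}$. Therefore
$$\Big\|\sup_{B(\cdot,R)}|\Delta_\mu u|\Big\|_2\lesssim(1+\mu R)^{m/2}\|\Delta_\mu u\|_2\lesssim(\mu R)^q\|\Delta_\mu u\|_2 .$$
Sum over $\mu>\lambda_0$, and choose a center at which the sum of the suprema is at most its $L^2$ norm. ∎

**Lemma A.3.** *Let $R>0$ and $T\ge0$. The set of $\alpha\in\mathbb T^m$ for which $\{i\alpha:0\le i\le T\}$ is not $R$-dense has measure $O(R^{-m}/(1+T))$.*

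*Proof.* Let $p$ be the law of the sum of two independent uniform variables on $\{0,\dots,\lfloor T/2\rfloor\}$. Then $\int_0^1|\hat p|\lesssim1/(1+T)$. Let $\zeta$ be a smooth probability density supported in the unit ball.

Suppose the orbit misses $B(y,R)$. Then the periodization of $R^{-m}\zeta((\cdot-y)/R)$ has $p$-average zero along the orbit. Expanding it in a Fourier series gives
$$1\le\sum_{k\ne0}|\hat\zeta(Rk)|\,|\hat p(k\cdot\alpha)|.$$
The right side has integral $O(R^{-m}/(1+T))$ in $\alpha$. ∎

**Lemma A.4.** *Let $Dh_1X_1=\omega_1$ and $Dh_2X_2=\omega_2$ be linearizations on $\mathbb T^d$, with $h_i-\mathrm{id}$ periodic. Then*
$$\omega_2-\omega_1=\int_{\mathbb T^d}Dh_1\,(X_2-X_1)\det Dh_2\,d\theta .$$

*Proof.* The function $z=(h_1-h_2)\circ h_2^{-1}$ is periodic and $C^1$, so $\int Dz\,\omega_2=0$. Changing variables gives $\int Dh_1X_2\det Dh_2=\omega_2$. Now subtract $\omega_1=Dh_1X_1$. ∎

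## B Proofs

### B.1 Proof of Theorem 2.1

Until the end of Step 5, we assume that $u_\omega$ is smooth in $\theta$, with each derivative bounded uniformly in $\omega$. No estimate will depend on these additional bounds.

#### Step 1. Reduction to a time-periodic equation

Put $m=d-1$. Cover $\Omega$ by finitely many compact subsets of $U$ on each of which, after permuting coordinates, $\omega_d\ne0$ and
$$(c,c_0)=(\omega_1,\dots,\omega_m,1)/\omega_d$$
ranges over a box $B\times B_0$ with nonempty interior. By Fubini's theorem, it suffices to fix $c_0$ and discard a set of $c\in B$ of measure $O(\gamma)$.

Write $\theta=(x,t)\in\mathbb T^m\times\mathbb T$ and rename physical time $\tau$. We use $t$ as the independent variable and $y=(x,\tau)$ as the state. With $X=\omega+u_\omega$,
$$\frac{dy}{dt}=\frac{(X_1,\dots,X_m,1)}{X_d}=:(c,c_0)+g_c(t,x). \tag{5}$$
Since $H^s(\mathbb T^d)$ is a Banach algebra, $g_c$ and its $c$-derivatives up to order $d$ are $O(\varepsilon)$ in $H^s(\mathbb T^d)$. Set
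$$a(t)=\sup_{c\in B}\big(\|g_c(t)\|_{H^s(\mathbb T^m)}+\|\partial_cg_c(t)\|_{H^s(\mathbb T^m)}\big).$$
We apply the Sobolev embedding $H^d(B)\subset C^1(B)$ in the variable $c$. After multiplying $\varepsilon$ by a constant, we obtain
$$|g_c|+|\partial_cg_c|\le\varepsilon,\qquad\int_0^1a^2\le\varepsilon^2 .$$
For an interval $\mathcal I$, put $A(\mathcal I)=(\int_{\mathcal I}a^2)^{1/2}$.

The solution map of (5) from $t$ to $t'$ has the form
$$\varphi^c_{t,t'}(y)=y+(t'-t)(c,c_0)+F^c_{t,t'}(x).$$
Put $Q^c_{t,t'}=D_yF^c_{t,t'}$. This is a function on $\mathbb T^m$ with mean zero. When a function on $\mathbb T^m$ is composed with $\varphi$, only the $x$-component of $\varphi$ is used. The chain rule reads
$$Q_{t,t''}=Q_{t,t'}+(Q_{t',t''}\circ\varphi_{t,t'})(I+Q_{t,t'}). \tag{6}$$
Differentiating $\varphi^c_{p,t'}\circ\varphi^{c'}_{t,p}$ in $p$ gives
$$F^{c'}_{t,t'}-F^c_{t,t'}=\int_t^{t'}\Big[Q^c_{p,t'}\,(c'-c,0)+(I+Q^c_{p,t'})(g_{c'}-g_c)(p)\Big]\circ\varphi^{c'}_{t,p}\,dp. \tag{7}$$

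Since $s-\frac12>\frac m2$, we can fix $\delta\in(0,\frac14)$ so that
$$s_1=s-\tfrac12-\delta,\qquad s_2=s_1-\delta,\qquad\beta=\frac{1-\delta}m$$
satisfy $\beta s_2\ge\frac12+3\delta$. In particular $s_2>m/2$. In Appendix A, take $b=\delta$ and $r>s$, so that $[z]_\lambda\lesssim\lambda^{-s}\|z\|_{H^s}$. Finally, put
$$\|z\|_*=\sum_\lambda\lambda^{s_2}\|\Delta_\lambda z\|_2 .$$

#### Step 2. Almost orthogonality in time

Let $L$ be a large power of two and let $\eta$ be small. An interval is *$L$-adic* if it equals $[kL^j,(k+1)L^j]$ for some $j,k\in\mathbb Z$. For any interval $\mathcal I$, define
$$\mathcal G(\mathcal I)=\{c\in B:\ \|Q^c_{t,t'}\|_\infty\le\eta\text{ for all }[t,t']\subset\mathcal I\}.$$

**Proposition B.1.** *There exist $L$, $\eta\le1/8$ and $C$ such that, for $\varepsilon\le\eta$, every $L$-adic $\mathcal I$, and every $[t,t']\subset\mathcal I$,*
$$\int_{\mathcal G(\mathcal I)}\|Q^c_{t,t'}\|_*^2\,dc\le C|\mathcal I|^{2\delta}A(\mathcal I)^2 .$$

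*Proof.* In this proof, implicit constants are independent of $L$ and $\eta$, while $C_L$ may depend on $L$.

*The norms.* The set $\mathcal G(\mathcal I)$ may have holes at many scales, so we use a norm that needs no regularity of this set. For a function $z(c)\ge0$, put
$$\mathcal N_{\mathcal I,\lambda}(z)^2=\sum_J|J|\sup_{J\cap\mathcal G(\mathcal I)}z^2,$$
where $J$ runs over the dyadic cubes of side $\min\{1,(\lambda|\mathcal I|)^{-1}\}$ that meet $\mathcal G(\mathcal I)$. This norm dominates the $L^2(\mathcal G(\mathcal I))$ norm. For $\mathcal I'\subset\mathcal I$, it satisfies
$$\mathcal N_{\mathcal I,\lambda}\le\mathcal N_{\mathcal I',\lambda},\qquad\mathcal N_{\mathcal I,\lambda}\le\max\{1,\mu/\lambda\}^{m/2}\mathcal N_{\mathcal I,\mu}.$$
Define
$$E(\mathcal I)=\sup_{[t,t']\subset\mathcal I}\ \sup_\lambda\ \lambda^{s_1}\mathcal N_{\mathcal I,\lambda}\big(\|\Delta_\lambda Q_{t,t'}\|_2\big).$$
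Because $b+m/2<s_1<r$, we have
$$\mathcal N_{\mathcal I,\lambda}([Q_{t,t'}]_\lambda)\lesssim\lambda^{-s_1}E(\mathcal I)\qquad\text{for }[t,t']\subset\mathcal I. \tag{8}$$
Since $s_2<s_1$, it suffices to prove $E(\mathcal I)\le C_L|\mathcal I|^\delta A(\mathcal I)$.

Divide $\mathcal I$ into $L$ intervals $\mathcal I_i=[t_i,t_{i+1}]$ of length $T$, and put $\mathcal E^2=\sum_iE(\mathcal I_i)^2$. We will show that
$$E(\mathcal I)\le\big(C\sqrt{\log L}+C_L\eta^{1/(r+1)}\big)\mathcal E+C_LT^\delta A(\mathcal I). \tag{9}$$

Cut $[t,t']\subset\mathcal I$ at the points $t_i$ into pieces $[p,p']$. For $c\in\mathcal G(\mathcal I)$, repeated use of (6) and Lemma A.1 gives
$$[Q_{t,t'}]_\lambda\le C_L\sum[Q_{p,p'}]_\lambda, \tag{10}$$
$$\Big\|\Delta_\lambda Q_{t,t'}-\sum(\Delta_\lambda Q_{p,p'})\circ\varphi_{t,p}\Big\|_2\le C_L\eta^{1/(r+1)}\sum[Q_{p,p'}]_\lambda. \tag{11}$$
By (8), the sum on the right has $\mathcal N_{\mathcal I,\lambda}$-norm at most $C_L\lambda^{-s_1}\mathcal E$.

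*Low frequencies, $\lambda T<1$.* Apply Lemma A.1(b) to $F_{t,t'}=\int_t^{t'}g(p)\circ\varphi_{t,p}\,dp$. This gives
$$\|\Delta_\lambda Q_{t,t'}\|_2\lesssim\lambda\int_t^{t'}\big(\lambda^{-s}a(p)+\varepsilon[Q_{t,p}]_\lambda\big)\,dp .$$
The first term is at most
$$\lambda^{1-s}(LT)^{1/2}A(\mathcal I)=L^{1/2}(\lambda T)^{1/2-\delta}\lambda^{-s_1}T^\delta A(\mathcal I).$$
By (10), the second has $\mathcal N_{\mathcal I,\lambda}$-norm at most $C_L\varepsilon\lambda^{-s_1}\mathcal E$. Both bounds are consistent with (9).

*High frequencies, $\lambda T\ge1$.* In (11), the at most two incomplete pieces contribute $O(\lambda^{-s_1}\mathcal E)$. Let the complete pieces be $\mathcal I_i$ for $i_0\le i\le i_1$, and put $G_i^c=\Delta_\lambda Q^c_{t_i,t_{i+1}}$. Composition with $\varphi_{t,t_{i_0}}$ changes $L^2$ norms by a bounded factor, so it remains to estimate
$$Z(c)=\Big\|\sum_iG_i^c\circ\varphi^c_{t_{i_0},t_i}\Big\|_2 .$$

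Fix a dyadic cube $J$ of side $\ell=1/(\lambda T)$ and a point $c_*\in J\cap\mathcal G(\mathcal I)$. Put
$$N_i=\sup_{c\in J\cap\mathcal G(\mathcal I)}\Big([Q^c_{t_i,t_{i+1}}]_\lambda+\frac1T\int_{\mathcal I_i}\big([Q^c_{t_i,p}]_\lambda+[Q^c_{p,t_{i+1}}]_\lambda+\lambda^{-s}a(p)\big)dp\Big)$$
and $N_J^2=\sum_iN_i^2$. We have $\lambda^{-s}T^{-1/2}\le\lambda^{-s_1}T^\delta$. Thus (8) and Minkowski's inequality give
$$\sum_J|J|N_J^2\lesssim\lambda^{-2s_1}\big(\mathcal E^2+T^{2\delta}A(\mathcal I)^2\big). \tag{12}$$
By (7) and Lemma A.1(a,b), for $c,c'\in J\cap\mathcal G(\mathcal I)$,
$$\|G_i^c\|_2\le N_i,\qquad\|G_i^c-G_i^{c'}\|_2\lesssim N_i|c-c'|/\ell. \tag{13}$$
The $G_i^c$ lie in the Hilbert space of trigonometric polynomials with spectrum in $\lambda/2\le|k|\le2\lambda$. Kirszbraun's theorem, followed by projection onto a ball, extends them to all $c\in\mathbb R^m$ with values in that space and with (13) preserved.

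Define maps of $\mathbb T^m$ by
$$\psi^c_{i,j}=\varphi^{c_*}_{t_i,t_j}+(j-i)T(c-c_*).$$
We will use the following observation. If two lifts $\psi,\psi'$ have derivatives within $\eta$ of $I$, then their convex combinations are diffeomorphisms with Jacobians near one. Hence, for $G$ with the above spectrum,
$$\|G\circ\psi-G\circ\psi'\|_2\lesssim\lambda\|\psi-\psi'\|_\infty\|G\|_2. \tag{14}$$

We claim that every family with this spectrum satisfying (13) on $\mathbb R^m$ obeys
$$\int_J\Big\|\sum_iG_i^c\circ\psi^c_{i_0,i}\Big\|_2^2\,dc\lesssim(\log L+\eta L^2)|J|N_J^2. \tag{15}$$
Choose a cutoff $\zeta$ with $1_J\le\zeta\le1_{3J}$ and $|\nabla\zeta|\lesssim1/\ell$. For $i<j$ and $c\in3J$,
$$\|\psi_{i_0,j}-\psi_{i,j}\circ\psi_{i_0,i}\|_\infty\lesssim\eta L/\lambda.$$
By (14) and a change of variables with Jacobian $1+O(\eta)$,
$$\langle G_i\circ\psi_{i_0,i},G_j\circ\psi_{i_0,j}\rangle=\langle G_i,G_j\circ\psi_{i,j}\rangle+O(\eta LN_iN_j).$$
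Inverting the Laplacian, write $G_j=\sum_l\partial_{x_l}H_l$, with $\|H_l\|_2\lesssim N_j/\lambda$ and $\|\partial_cH_l\|_2\lesssim N_j/(\lambda\ell)$. For almost every $c$,
$$(j-i)T\;G_j\circ\psi_{i,j}=\sum_l\Big(\partial_{c_l}(H_l\circ\psi_{i,j})-(\partial_{c_l}H_l)\circ\psi_{i,j}\Big).$$
Integration by parts in $c$ now gives
$$\Big|\int\zeta\,\langle G_i,G_j\circ\psi_{i,j}\rangle\,dc\Big|\lesssim\frac{|J|N_iN_j}{(j-i)T\lambda\ell}=\frac{|J|N_iN_j}{j-i}.$$
Summing over $i,j$ and adding the diagonal terms proves (15).

To pass from this integral to the required suprema, divide $J$ into cubes $J'$ of side $\ell/L$. Let $c\in J'\cap\mathcal G(\mathcal I)$ and $\tilde c\in J'$. By (7), the maps $\varphi^c_{t_{i_0},t_i}$ and $\psi^c_{i_0,i}$ differ by $O(\eta L/\lambda)$. By (13), $\|G_i^c-G_i^{\tilde c}\|_2\lesssim N_i/L$. Also,
$$\psi^c_{i_0,i}=\psi^{\tilde c}_{i_0,i}+\frac{i-i_0}L\,z,\qquad z=LT(c-\tilde c),\quad|z|\lesssim1/\lambda .$$
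Use (14) and expand the trigonometric polynomials in their Taylor series in $z$. With $\mathbf a$ ranging over multi-indices, we obtain
$$Z(c)\lesssim(1+C_L\eta)N_J+\sum_{\mathbf a}\frac{C^{|\mathbf a|}}{\mathbf a!}\Big\|\sum_iG_{i,\mathbf a}^{\tilde c}\circ\psi^{\tilde c}_{i_0,i}\Big\|_2,\qquad G_{i,\mathbf a}=\Big(\frac{i-i_0}{4\pi\lambda L}\Big)^{|\mathbf a|}\partial_x^{\mathbf a}G_i.$$
Each family $G_{i,\mathbf a}$ satisfies (13) with the same constants. Take the supremum in $c$ and then the $L^2(J)$ norm in $\tilde c$. By (15),
$$\sum_{J'\subset J}|J'|\sup_{J'\cap\mathcal G(\mathcal I)}Z^2\lesssim(\log L+C_L\eta)|J|N_J^2 .$$
Together with (11) and (12), this proves (9).

*Iteration.* Choose $L$, and then $\eta$, so that the coefficient of $\mathcal E$ in (9) is at most $L^\delta/2$. For fixed $\mathcal I$, put
$$e(T)=T^{-\delta}\Big(\sum E(\mathcal I')^2\Big)^{1/2},$$
where the sum is over its $L$-adic subintervals of length $T$. Since $A^2$ is additive, (9) gives $e(LT)\le e(T)/2+C_LA(\mathcal I)$.

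Smoothness of $g$ gives $E(\mathcal I')=O_g(T)$ as $T\to0$. Hence $e(T)=O_{g,\mathcal I}(T^{1/2-\delta})\to0$. It follows that $e(|\mathcal I|)\le2C_LA(\mathcal I)$. ∎

From now on $L$ and $\eta$ are fixed, constants may depend on them, and $\varepsilon$ is sufficiently small.

#### Step 3. Short times

For each $L$-adic $\mathcal I=[t,t']\subset[0,1]$, discard those $c\in\mathcal G(\mathcal I)$ for which $\|Q^c_{t,t'}\|_*>\gamma|\mathcal I|^{\delta/2}$. By Proposition B.1, the total discarded measure is at most
$$C\gamma^{-2}\sum_{\mathcal I}|\mathcal I|^\delta A(\mathcal I)^2\lesssim\gamma^{-2}\varepsilon^2\le\gamma .$$
Fix $0<\beta_0<\min\{1,s_2-m/2\}$, so that $\|Q\|_{C^{\beta_0}}\lesssim\|Q\|_*$ by Bernstein's inequality. We claim that every remaining $c$ satisfies
$$\|Q^c_{t,t'}\|_{C^{\beta_0}}\lesssim\gamma|t'-t|^{\delta/2}\qquad(0\le t\le t'\le1). \tag{16}$$

By smoothness, $c\in\mathcal G(\mathcal I)$ for all sufficiently short $\mathcal I$. Suppose this is known for the $L$-adic intervals in $[0,1]$ that are shorter than a given $\mathcal I$. A subinterval of $\mathcal I$ with $L$-adic rational endpoints is a finite union of such shorter intervals, with at most $2L$ of each length. None of them caused $c$ to be discarded.

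The chain rule therefore gives (16) on this subinterval, first in the supremum norm and then in the Hölder norm. The constant does not depend on $\mathcal I$. Continuity extends the bound to all endpoints. For small $\gamma$ it implies $c\in\mathcal G(\mathcal I)$, which completes the induction.

#### Step 4. Long times

Let $\Phi=\varphi^c_{0,1}$ and $T_j=2^j$. Starting from $v_0=\mathrm{id}$ and $w_0=\Phi-\mathrm{id}$, define
$$v_{j+1}=\frac1{T_{j+1}}\sum_{0\le k<T_{j+1}}v_j\circ\Phi^k,\qquad w_{j+1}=v_j\circ\Phi^{T_{j+1}}-v_j .$$
Each $w_j$ is a function on $\mathbb T^m$, and
$$v_j\circ\Phi-v_j=w_j/T_j. \tag{17}$$
The map $v_j$ is a convex combination of the iterates $\Phi^k$, $k<2T_j$, with weights independent of $c$. Let $\alpha_j(c)\in\mathbb R^m$ be the $x$-component of $w_j(0)/T_j$, and put
$$a_j=\|Dw_j\|_\infty,\qquad b_j=\operatorname{osc}w_j,\qquad R_j=\gamma^{-1}T_j^{-\beta},\qquad\mathcal G_j=\mathcal G([0,4LT_j]).$$

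*Parameter exclusion.* For each $j\ge0$, discard those $c\in\mathcal G_j$ that violate one of the following conditions:

(i) $\|Dw_{j+1}\|_*\le\gamma^{-1}\varepsilon T_j^{1/2+2\delta}$;

(ii) $\{i\alpha_j:0\le i\le T_j/32\}$ is $R_j$-dense in $\mathbb T^m$.

Apply Proposition B.1 to an $L$-adic interval $[0,T]$ with $4T_j\le T\le4LT_j$. It gives $\int_{\mathcal G_j}\|Dw_{j+1}\|_*^2\,dc\lesssim\varepsilon^2T_j^{1+2\delta}$. So (i) removes measure $O(\gamma^2T_j^{-2\delta})$.

By (7), for $c,c'\in\mathcal G_j$,
$$\alpha_j(c')-\alpha_j(c)=c'-c+O(\eta)|c'-c|,$$
with an absolute constant. We may assume that $\eta$ was chosen so small that $\alpha_j$ has a $2$-Lipschitz inverse on its image. This image is bounded, because $\alpha_j=c+O(\varepsilon)$. By Lemma A.3, (ii) removes measure $O(R_j^{-m}/T_j)=O(\gamma^mT_j^{-\delta})$. The total over all $j$ is $O(\gamma)$.

*Induction.* Fix $c$ that survives all exclusions. We prove that
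$$c\in\mathcal G_j,\qquad a_j\le C_*\gamma T_j^{-\delta},\qquad b_j\le R_j \tag{18}$$
for a constant $C_*$ and all $j$. The case $j=0$ follows from (16). Assume (18) up to index $j$.

Let $0\le i\le T_j/32$. By (17), the $x$-component of $v_j\circ\Phi^i-v_j$ differs from $i\alpha_j$ by at most $b_j/32$. Also $\|Dv_j-I\|_\infty\le\eta$. Condition (ii) therefore shows that every orbit segment $\{\Phi^ix:0\le i\le T_j/32\}$ is $4R_j$-dense in $\mathbb T^m$.

For these $i$, (17) also gives
$$w_{j+1}\circ\Phi^i-w_{j+1}=\frac1{T_j}\sum_{0\le k<i}\big(w_j\circ\Phi^{k+T_{j+1}}-w_j\circ\Phi^k\big).$$
Consequently,
$$|w_{j+1}\circ\Phi^i-w_{j+1}|\le\frac{b_j}{32},\qquad|(Dw_{j+1})\circ\Phi^i-Dw_{j+1}|\le\frac{a_j}8+\eta a_{j+1}. \tag{19}$$

Apply Lemma A.2 to $Dw_{j+1}$, with radius $4R_j$ and $q=s_2$. Every orbit segment visits the resulting ball, so (19) transfers the oscillation bound to the whole torus. Since $Dw_{j+1}$ has mean zero,
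$$a_{j+1}\le\operatorname{osc}Dw_{j+1}\le\frac{a_j}4+\Big(2\eta+\frac14\Big)a_{j+1}+CR_j^{s_2}\|Dw_{j+1}\|_* .$$
We use (i), $\eta\le1/8$, $\beta s_2\ge\frac12+3\delta$ and $\varepsilon=\gamma^{s+2}$ to conclude that
$$a_{j+1}\le a_j/2+C\gamma T_j^{-\delta}.$$
For $C_*$ large, this is the required bound on $a_{j+1}$. Density and (19) then give
$$b_{j+1}\le b_j/32+4R_ja_{j+1}\le R_j/2\le R_{j+1}.$$

It remains to show that $c\in\mathcal G_{j+1}$. By (17), $\|Dv_{l+1}-Dv_l\|_\infty\le4a_l$ for $l\le j$. Hence $\|Dv_{j+1}-I\|_\infty\lesssim\gamma$. Differentiating (17) gives
$$(Dv_{j+1}\circ\Phi)\,D\Phi=\big(I+O(a_{j+1}/T_{j+1})\big)Dv_{j+1}.$$
Multiplying along an orbit, we get $\|D\Phi^k-I\|_\infty\lesssim\gamma$ for $k\le4LT_{j+1}$, with a constant independent of $j$. Together with (16) and periodicity in $t$, this gives $c\in\mathcal G_{j+1}$ for small $\gamma$. This proves (18).

It follows that $v_j-v_j(0)$ converges in $C^1$ to a map $v$, with
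$$\|Dv-I\|_\infty\lesssim\gamma,\qquad\|Dv-Dv_j\|_\infty\lesssim T_j^{-\delta}. \tag{20}$$
By (17), $v\circ\Phi=v+\alpha$ for a constant $\alpha$. Since $\alpha=\lim_k\Phi^k(0)/k$, we have $\alpha=(c,c_0)+O(\varepsilon)$.

#### Step 5. The conjugacy

Define
$$V(x,t)=v(\varphi_{0,t}^{-1}(y))+t\alpha-y .$$
This $C^1$ function does not depend on $\tau$ and is periodic in $(x,t)$. The quantity $y+V-t\alpha$ is constant along solutions of (5), so
$$\partial_tV=\alpha-(I+D_yV)\big((c,c_0)+g_c\big). \tag{21}$$
By (16), (20) and (21), all first derivatives of $V$ are $O(\gamma)$.

Split $\alpha=(\alpha',\alpha'')$ and $V=(V',V'')$ according to $\mathbb R^m\times\mathbb R$, and set
$$\tilde\omega=(\alpha',1)/\alpha'',\qquad h(\theta)=\theta+(V'(\theta),0)-V''(\theta)\,\tilde\omega .$$
Along a solution, both $x+V'-t\alpha'$ and $\tau+V''-t\alpha''$ are constant. Hence $h-\tau\tilde\omega$ is constant. Thus $Dh\,X=\tilde\omega$ and $\|Dh-I\|_\infty\lesssim\gamma$.

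*Removing smoothness.* By (16), each $Dv_j$ has a Hölder norm bounded in terms of $j$ and the fixed constants. With (20), this gives a modulus of continuity for $Dv$ that does not depend on the smoothness of $u_\omega$. The same is then true of $Dh$, by (16), (21) and the Hölder bound on $g_c$ that comes from $H^s(\mathbb T^d)$.

For a general family, mollify $u_\omega$ in $\theta$ along a sequence of radii tending to zero. This preserves the hypothesis. By Fatou's lemma, all $\omega$ outside a set of measure $O(\gamma)$ survive the exclusions for infinitely many radii. For such $\omega$, the Arzelà–Ascoli theorem gives a subsequence along which $h-h(0)$ converges in $C^1$ and $\tilde\omega$ converges. The identity $Dh\,X=\tilde\omega$ and the bound on $Dh-I$ pass to the limit.

Finally, for two such parameters Lemma A.4 gives
$$\tilde\omega_2-\tilde\omega_1=\omega_2-\omega_1+O(\gamma)|\omega_2-\omega_1|.$$
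Hence the parameters with rationally dependent $\tilde\omega$ form a null set, which we discard. The same lemma, with $h_1=\mathrm{id}$ and $X_1=\omega$, gives $|\tilde\omega-\omega|\le2\|u_\omega\|_{L^1}$. ∎

### B.2 Proof of Theorem 2.2

The idea is to perturb the field away from a long, almost closed orbit segment. The segment fixes the frequency so accurately that almost no such perturbation can remain linearizable.

*A compact family.* After composing with an automorphism of the torus, any linearization has $h-\mathrm{id}$ periodic. The linearizable fields are then the image of a Polish space of pairs $(h,\tilde\omega)$ under a continuous map, so they form an analytic set.

Suppose that this set has positive probability. The Jankov–von Neumann selection theorem and Lusin's theorem give a compact set $\mathcal K$ of nonzero fields, with $\mathbb P(\mathcal K)>0$, and linearizations $(h_X,\omega_X)$ that depend continuously on $X\in\mathcal K$ in $C^1\times\mathbb R^d$. After shrinking $\mathcal K$, there is a smooth field $W$ such that the first component of $Dh_XW$ is at least $1/2$ everywhere, for all $X\in\mathcal K$. Constants below may depend on $\mathcal K$.

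*The perturbations.* Let $\theta_X$ be the orbit of $0$. Put $\ell_j=2^{-j}$ and $T_j=\delta_0\ell_j^{1-d}$, where $\delta_0$ is a small constant. Let $A_j(X)$ be the union of the closed dyadic cubes of side $\ell_j$ that meet $\theta_X([0,T_j])$. The segment lies in the interior of $A_j(X)$. The $\ell_j$-neighborhood of this set has volume $O(\delta_0+\ell_j^d)$, which is at most $1/2$ for large $j$.

For each such set $A$, choose a smooth $\chi_{j,A}$ with values in $[0,1]$. We require that it vanish on $A$, equal one outside the $\ell_j$-neighborhood of $A$, and have $C^d$ norm $O(\ell_j^{-d})$. Put
$$z_{j,A}=\ell_j^d\,\chi_{j,A}W .$$
These fields are bounded in $H^d$. By the closed graph theorem, they are bounded in the Cameron–Martin norm.

Call $j$ *good* for $X$ if $\operatorname{dist}(\theta_X(T),0)\le C_1\ell_j$ for some $T\in[T_{j-1},T_j]$. Apply Dirichlet's theorem to the ratios of the components of $\omega_X$ to its largest component. It gives arbitrarily large $T$ with $\operatorname{dist}(T\omega_X,\mathbb Z^d)\lesssim T^{-1/(d-1)}$. For $C_1$ large, every $X\in\mathcal K$ therefore has infinitely many good indices.

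Fix a large $j_0$. Partition $\mathcal K$ into sets $\mathcal K_{j,A}$ according to the first good index $j\ge j_0$ and the value $A=A_j(X)$.

*Disjointness.* The sets $\mathcal S_{j,A}=\mathcal K_{j,A}+\mathbb Rz_{j,A}$ are pairwise disjoint. Indeed, a field in $\mathcal S_{j,A}$ agrees with some $X\in\mathcal K_{j,A}$ near $\theta_X([0,T_j])$. Its solution from $0$ is thus unique up to time $T_j$ and equals $\theta_X$. If the field also lies in $\mathcal S_{j',A'}$ with $j'\ge j$, then the corresponding $X'$ has the same segment. So $j$ is good for $X'$, which forces $(j',A')=(j,A)$.

*Thin sections.* Let $X\in\mathcal K_{j,A}$ and $X'=X+\xi z_{j,A}\in\mathcal K$, with $|\xi|\le1$. At the return time $T$, write the lift of their common orbit as $k+y$, with $k\in\mathbb Z^d$ and $|y|\le C_1\ell_j$. Then
$$T\omega_X=k+h_X(y)-h_X(0),$$
and likewise for $X'$. Hence
$$|\omega_{X'}-\omega_X|\lesssim\|Dh_{X'}-Dh_X\|_\infty\,\ell_j^d .$$
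On the other hand, Lemma A.4 and the choice of $W$ give $|\omega_{X'}-\omega_X|\gtrsim|\xi|\ell_j^d$. Since $\|X'-X\|_\infty\lesssim\ell_{j_0}^d$, uniform continuity on $\mathcal K$ yields $|\xi|\le\epsilon(j_0)$, where $\epsilon(j_0)\to0$ as $j_0\to\infty$.

Because $z=z_{j,A}$ lies in the Cameron–Martin space, the Gaussian field can be written as $Y+\xi z$, with $\xi$ Gaussian and independent of $Y$. The standard deviation of $\xi$ is the reciprocal of the Cameron–Martin norm of $z$, so it is bounded below.

Given $Y$, the set of $\xi$ with $Y+\xi z\in\mathcal K_{j,A}$ is empty unless $Y\in\mathcal S_{j,A}$. It meets each unit interval in a set of diameter at most $\epsilon(j_0)$. Since $\mathcal S_{j,A}$ is invariant under translation by multiples of $z$, it follows that
$$\mathbb P(\mathcal K_{j,A})\lesssim\epsilon(j_0)\,\mathbb P(\mathcal S_{j,A}).$$
Summing over $(j,A)$ gives $\mathbb P(\mathcal K)\lesssim\epsilon(j_0)$. Letting $j_0\to\infty$ contradicts $\mathbb P(\mathcal K)>0$.

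For the last assertion, let $u$ be centered Gaussian with covariance $(1-\Delta)^{-d}$ on $L^2$. Its Cameron–Martin space is $H^d$, and its paths lie in $C^r$ for all $r<d/2$. For each fixed $a>0$ and $\omega$, the field $\omega+au$ is almost surely not linearizable. Apply Fubini's theorem along a sequence $a\to0$. ∎

### B.3 Proof of Theorem 3.1

The RKHS of $\rho$ is $H^{\nu+n/2}(\mathbb R^n)$, and its space of restrictions to $M$ is $H^{\nu+d/2}(M)$, with equivalent norms (Fuselier & Wright, 2012). The space $\mathcal H$ consists of the fields $P\mathbf u$ with $\mathbf u\in H^{\nu+d/2}(M)^n$. Since $P$ is smooth and fixes tangent fields, $\mathcal H$ is $H^{\nu+d/2}(\mathbb T^d;\mathbb R^d)$ in angle coordinates.

Let $e_i:\mathcal H\to\mathbb R^n$ be evaluation at $\mathbf x_i$, and put
$$C_N=\Big(I+\sigma^{-2}\sum_{i\le N}e_i^*e_i\Big)^{-1}.$$
These positive operators decrease, so they converge strongly to some $C_\infty$. For $\mathbf f\in\mathcal H$,
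$$\sum_{i\le N}|e_iC_N\mathbf f|^2\le\sigma^2\langle\mathbf f,C_N\mathbf f\rangle_{\mathcal H}\le\sigma^2\|\mathbf f\|_{\mathcal H}^2 .$$
Thus the continuous field $C_\infty\mathbf f$ is square summable along a dense sequence, and must vanish. Hence $C_N\to0$ strongly.

*Part 1.* Choose $d/2<s<\nu+d/2$. The embedding $\iota:\mathcal H\to H^s$ is compact, so $\|\iota C_N\|\to0$. The error is
$$\hat{\mathbf f}_N-\mathbf f_\omega=-C_N\mathbf f_\omega,$$
which is linear in $\omega$. Theorem 2.1 applies on a bounded neighborhood $U$ of $\Omega$, with $\varepsilon=O(\|\iota C_N\|)$.

*Part 2.* Choose $d/2<s<\nu$. Now $\iota$ is Hilbert–Schmidt, so $\operatorname{tr}(\iota C_N\iota^*)\to0$. The label noise adds to the error a centered Gaussian field with covariance $C_N-C_N^2\le C_N$. A posterior draw adds another, with covariance $C_N$.

Both fields can be realized independently of $\omega$, and their expected squared $H^s$ norms are at most $\operatorname{tr}(\iota C_N\iota^*)$. The hypothesis of Theorem 2.1 therefore holds, with probability tending to one, for a deterministic sequence $\varepsilon_N\to0$. Fubini's theorem gives the claim.

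*Part 3.* The prior has continuous paths. When $\nu\le d/2$, its Cameron–Martin space $H^{\nu+d/2}$ contains $H^d$. By Theorem 2.2, the linearizable fields have prior probability zero. The posterior is absolutely continuous with respect to the prior, so they also have posterior probability zero. ∎
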